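# Projection-based curve clustering: a short proof with the optimal constant

Claude

*Autonomous unpublished manuscript*

**Abstract** – This note concerns $k$-means clustering of random curves whose coefficients in an orthonormal basis lie in an ellipsoid $\sum_j \varphi_j x_j^2 \le R^2$ with nonnegative, nondecreasing weights. Suppose that the centers are chosen in the span of the first $d$ basis functions, where $\varphi_d>0$. For curves of norm at most $R$, Auder and Fischer showed that the expected excess distortion is at most its finite-dimensional counterpart plus $8R^2/\varphi_d$. We prove their theorem in a few lines from the Pythagorean identity, with no auxiliary lemma. The argument applies to every sample, needs only a finite second moment in place of the norm bound, and reduces the additional term to $R^2/\varphi_{d+1}$. Under these assumptions, this value cannot be improved.

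**Index Terms** — Clustering, $k$-means, projections, functional quantization, excess distortion.

## 1 Introduction

### 1.1 Clustering of curves

The outputs of a physical simulation are often functions of time, and it is useful to sort them into groups of similar shape before modeling them. Auder and Fischer [2] met this problem for the thermal-hydraulic code CATHARE, which serves in safety studies of nuclear reactors. Their method expands each curve in an orthonormal basis, keeps $d$ coefficients, and applies $k$-means to the resulting vectors. Their main theoretical result [2, Theorem 2.1] bounds the loss caused by this truncation when the coefficients lie in an ellipsoid. The proof of that result is the subject of this note.

### 1.2 Projections

Several authors reduce the dimension of curves before clustering them. Abraham, Cornillon, Matzner-Løber, and Molinari [1] work with B-spline coefficients. Biau, Devroye, and Lugosi [3] obtain dimension-free risk bounds in Hilbert spaces and study random projections. Delaigle, Hall, and Pham [4] choose the projection in order to separate two populations.

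The works closest to ours in method come from algorithms and from quantization. They use the following consequence of Pythagoras' theorem: for centers in a subspace, the distortion equals the projected distortion plus the mean squared distance from the data to that subspace. Drineas, Frieze, Kannan, Vempala, and Vinay [5] derive from it a 2-approximation for $k$-means based on the singular value decomposition. Luschgy and Pagès [6] use it to compare the quantization error of a Hilbert-valued random variable with that of its projections. Luschgy, Pagès, and Wilbertz [7, Section 3.1] write it out for truncated Gaussian sequences.

The proof of Auder and Fischer, which is the only one we know of for their theorem, takes another route. A lemma first compares the full and projected distortions uniformly over all centers in the ellipsoid. This requires bounding the tails of both the observation and the centers, combining the two bounds, and controlling a difference of minima by a maximum. The lemma is then applied twice in a three-term decomposition of the excess distortion.

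We observe that the uniform comparison is unnecessary. The computed centers have no tail, and the tails of their competitors only help. The classical decomposition used in [5, 6, 7] therefore gives the theorem directly, with a smaller constant (Section 2). We claim no novelty for that decomposition. Our contribution is this shortcut, together with the fact that the resulting constant is optimal and cannot be reached through the uniform comparison (Section 3). Section 4 concludes, and Section 5 contains the proofs, which rely on no cited result.

## 2 Excess distortion after projection

Once an orthonormal basis of $L^2([0,1])$ is fixed, a curve is identified with its sequence of coefficients in $\ell^2$. Let $R>0$, let $(\varphi_j)_{j\ge1}$ be a nonnegative, nondecreasing sequence tending to infinity, and set

$$\mathcal S=\Big\{\mathbf x=(x_j)_{j\ge1}\in\ell^2:\ \sum_{j=1}^{+\infty}\varphi_jx_j^2\le R^2\Big\}.$$

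Throughout, $k$, $n$ and $d$ are positive integers and $\varphi_d>0$. The last requirement is the condition $d\ge j_0$ of [2]. We write

$$\Pi_d(\mathbf x)=(x_1,\dots,x_d,0,0,\dots),\qquad \mathcal S_d=\Pi_d(\mathcal S)\subset\mathcal S.$$

Let $X$ be a random variable with values in $\mathcal S$ such that $\mathbb E\|X\|^2<\infty$. The full and projected distortions of the centers $\mathbf c=(c_1,\dots,c_k)\in\mathcal S^k$ are the finite quantities

$$W_\infty(\mathbf c)=\mathbb E\Big[\min_{\ell=1,\dots,k}\|X-c_\ell\|^2\Big],\qquad W_d(\mathbf c)=\mathbb E\Big[\min_{\ell=1,\dots,k}\|\Pi_d(X)-\Pi_d(c_\ell)\|^2\Big].$$

Their infima over $\mathcal S^k$ are denoted by $W_\infty^*$ and $W_d^*$. Given independent copies $X_1,\dots,X_n$ of $X$, the method returns a measurably chosen minimizer $\hat{\mathbf c}_{d,n}\in(\mathcal S_d)^k$ of

$$W_{d,n}(\mathbf c)=\frac1n\sum_{i=1}^n\min_{\ell=1,\dots,k}\|\Pi_d(X_i)-\Pi_d(c_\ell)\|^2.$$

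Under the further assumption $\mathbb P\{\|X\|\le R\}=1$, known as the peak power constraint, Theorem 2.1 of [2] asserts that

$$\mathbb E[W_\infty(\hat{\mathbf c}_{d,n})]-W_\infty^*\le\mathbb E[W_d(\hat{\mathbf c}_{d,n})]-W_d^*+\frac{8R^2}{\varphi_d}.\tag{1}$$

We prove the following stronger statement.

**Theorem 2.1.** *Suppose that $X$ takes its values in $\mathcal S$, that $\mathbb E\|X\|^2<\infty$, and that $\varphi_d>0$. Then every $\mathbf c\in(\mathcal S_d)^k$ satisfies*

$$W_\infty(\mathbf c)-W_\infty^*\le W_d(\mathbf c)-W_d^*+\frac{R^2}{\varphi_{d+1}}.\tag{2}$$

*In particular,*

$$\mathbb E[W_\infty(\hat{\mathbf c}_{d,n})]-W_\infty^*\le\mathbb E[W_d(\hat{\mathbf c}_{d,n})]-W_d^*+\frac{R^2}{\varphi_{d+1}}.\tag{3}$$

Since $\varphi_{d+1}\ge\varphi_d$, inequality (3) implies (1), and its last term is at least eight times smaller. Two of the settings considered in [2] give the following values.

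**Example 2.1** (Sobolev ellipsoids). *For the periodic Sobolev class of order $\beta$ and radius $L$ in the trigonometric basis, one has $R=L/\pi^\beta$ and $\varphi_{d+1}\ge d^{2\beta}$. For $d\ge2$, the last term of (3) is thus at most $L^2/(\pi d)^{2\beta}$.*

**Example 2.2** (Reproducing kernel Hilbert spaces). *Consider a Mercer kernel with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. In its eigenbasis, the ball of radius $R$ of the associated space corresponds to $\varphi_j=1/\lambda_j$. The last term of (3) is then $R^2\lambda_{d+1}$.*

As in [2], the theorem can be combined with a result of Biau, Devroye, and Lugosi [3]: for a distribution on the ball of radius $R$ of a separable Hilbert space, the $k$ empirically optimal centers computed from $n$ independent observations have expected excess distortion at most $12R^2k/\sqrt n$. The set $\mathcal S_d$ is closed and convex and contains $\Pi_d(X)$, so restricting the centers to it changes neither the true nor the empirical projected optimum. Under the peak power constraint, we therefore get

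$$\mathbb E[W_\infty(\hat{\mathbf c}_{d,n})]-W_\infty^*\le\frac{12R^2k}{\sqrt n}+\frac{R^2}{\varphi_{d+1}}.$$

*Remark 2.1.* Inequality (2) is deterministic and does not ask the centers to minimize anything. It applies, sample by sample, to any procedure returning centers in $\mathcal S_d$, such as Lloyd's algorithm started from projected observations and stopped at any iteration.

## 3 Optimality of the bound

A single distribution shows both that Theorem 2.1 is sharp and that a uniform comparison of the two distortions cannot be. Let $e_{d+1}$ be the $(d+1)$-th vector of the canonical basis of $\ell^2$, and set

$$v=\frac{R}{\sqrt{\varphi_{d+1}}}\,e_{d+1}\in\mathcal S.$$

**Proposition 3.1.** *Suppose that $\varphi_d>0$ and that $X=v$ almost surely. Then, for all $k$ and $n$, equality holds in (2) for every $\mathbf c\in(\mathcal S_d)^k$, and hence in (3). Moreover,*

$$\sup_{\mathbf c\in\mathcal S^k}\big[W_\infty(\mathbf c)-W_d(\mathbf c)\big]\ge\frac{4R^2}{\varphi_{d+1}}.\tag{4}$$

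The supremum in (4) is the quantity estimated in [2, Lemma 2.1]. An argument that bounds the cost of projection by this supremum thus loses a factor of at least 4, however accurately the supremum is estimated.

*Remark 3.1.* If $\varphi_{d+1}\ge1$, then $\|v\|\le R$, so (3) remains sharp under the peak power constraint. If $\varphi_{d+1}<1$ and this constraint is imposed, the proof of Theorem 2.1 may use the bound $\|X-\Pi_d(X)\|^2\le R^2$ instead. The additional term becomes $R^2$, and the computation of Section 5.2 shows that it is attained for $X=Re_{d+1}$. Under the exact assumptions of [2], the best distribution-free additional term is therefore $R^2/\max(1,\varphi_{d+1})$.

## 4 Conclusion

The theorem of Auder and Fischer needs an upper bound on the full distortion only at centers lying in the projection space. At all other centers, the trivial lower bound by the projected distortion is enough. Using this asymmetry removes their lemma and yields the exact worst-case cost of truncation on an ellipsoid.

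## 5 Proofs

### 5.1 Proof of Theorem 2.1

For $\mathbf x,\mathbf y\in\mathcal S$,

$$\|\mathbf x-\mathbf y\|^2=\|\Pi_d(\mathbf x)-\Pi_d(\mathbf y)\|^2+\sum_{j>d}(x_j-y_j)^2.$$

The last sum is nonnegative, and for $\mathbf y\in\mathcal S_d$ it equals $\sum_{j>d}x_j^2\le\sum_{j>d}\varphi_jx_j^2/\varphi_{d+1}\le R^2/\varphi_{d+1}$. Put $\mathbf x=X$ and $\mathbf y=c_\ell$, then take the minimum over $\ell$ and the expectation. This gives

$$W_\infty\ge W_d\ \text{ on }\mathcal S^k,\qquad\qquad W_\infty\le W_d+\frac{R^2}{\varphi_{d+1}}\ \text{ on }(\mathcal S_d)^k.$$

The first inequality yields $W_\infty^*\ge W_d^*$, and subtracting this from the second proves (2). Both sides of (2) are nonnegative, so we may evaluate them at $\hat{\mathbf c}_{d,n}$ and take expectations, which proves (3). ∎

### 5.2 Proof of Proposition 3.1

Placing all the centers at $v$ shows that $W_\infty^*=W_d^*=0$. If $\mathbf c\in(\mathcal S_d)^k$, each $c_\ell$ is orthogonal to $v$. Since $\Pi_d(v)=0$, it follows that

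$$W_\infty(\mathbf c)=\min_{\ell=1,\dots,k}\|c_\ell\|^2+\|v\|^2=W_d(\mathbf c)+\frac{R^2}{\varphi_{d+1}},$$

which is equality in (2). Finally, for $\mathbf c=(-v,\dots,-v)\in\mathcal S^k$, we have $W_d(\mathbf c)=0$ and $W_\infty(\mathbf c)=\|2v\|^2=4R^2/\varphi_{d+1}$. This proves (4). ∎
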